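# The Hessian Sample Size of Newton-MR with Gradient-Norm Line-Search on Strongly Convex Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-MR with inexact Hessian, as analyzed by Liu and Roosta, accepts a step only if it reduces the norm of the gradient. For strongly convex sums of smooth convex functions, their analysis uses $\tilde O(\kappa_{\max}^2)$ sampled Hessians per iteration. We determine how far this can be lowered when a fresh uniform sample is drawn at each iteration. Let $\kappa\le\kappa_{\max}$ be the problem and sub-sampling condition numbers, with $\kappa$ large, and let the dimension satisfy $\kappa\le d\le e^{\sqrt\kappa}$. With exact updates, the worst-case sample size is $\Theta(\kappa_{\max}\sqrt\kappa)$. If MINRES is stopped as soon as its squared relative residual reaches a fixed $\theta\in(0,1/2]$, it is $\Theta(\kappa_{\max}\kappa/\log^4\kappa)$. We also find the order for all intermediate tolerances and for large $d<\kappa$. Above the threshold, the method converges linearly in expectation. Below it, we construct a quadratic problem and a starting point at which, with high probability, every positive step increases the gradient norm, although the sampled Hessian is a $(1\pm o(1))$ spectral approximation.

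## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are smooth and convex and $f$ is strongly convex. When $n$ is large, Newton-type methods commonly replace the Hessian $H$ by an average $\tilde H$ of $s$ sampled component Hessians. Let $\kappa$ be the condition number of $f$, and let $\kappa_{\max}\ge\kappa$ be its analogue formed with the largest component smoothness constant. Then $s=O(\kappa_{\max}\log 2d)$ samples approximate $H$ within constant factors in the Löwner order. This suffices for Newton's method with line-search on $f$ [11].

Newton-MR [10] solves its sub-problems by minimum residual iterations and performs its line-search on $\|\nabla f\|^2$, which makes it applicable to invex problems. Liu and Roosta [8] analyzed it under inexact Hessian information. For (1), they obtain the sample size $\tilde O(\kappa_{\max}^2)$ with both exact and inexact updates [8, Table 1]. They point out that the inner tolerance $\theta$ need not depend on the conditioning, and they attribute the unfavorable worst-case cost of sub-sampling to their analysis.

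The argument of Xu et al. [14, Lemma 7], which turns a relative spectral error of order $\kappa^{-1/2}$ into a Euclidean contraction, lowers the sample size to $O(\kappa_{\max}\kappa\log 2d)$. We know of no better bound for this algorithm. Other variants avoid the question by changing the method: DINGO [2] enforces descent using the exact Hessian-gradient product, and Lim and Roosta [7] search on $f$. The oracle lower bounds of Arjevani and Shamir [1] concern the total work of general methods, and do not say when a given line-search can move.

We show that the answer for the algorithm of [8] depends strongly on $\theta$. For $\theta\in[0,1/2]$, where $\theta=0$ means exact updates, define

$$m=\min\{\kappa,d\},\qquad \ell=\max\Big\{1,\frac{\log m}{\log(1/\theta)}\Big\},\qquad \Phi=\sqrt m+\theta\min\Big\{\frac{\kappa}{\ell^4},\frac{m}{\ell^2}\Big\},\tag{2}$$

with $\ell=1$ if $\theta=0$. For fresh uniform samples and a fixed line-search parameter, we prove the following.

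- If $s\ge C\kappa_{\max}(\Phi+\log 2d)$, then under the smoothness assumption of [8] the method has, in expectation, a global linear rate of the same order as in [8] (Theorem 2).
- If $m$ is large and $s\le c\,\kappa_{\max}\Phi$, there are a quadratic problem and a starting point at which the line-search fails with high probability. For $s\ge m$, the expected time to leave that point is at least $\exp(m^{1/3})$ (Theorem 3).

For large $m$, these bounds match up to constants whenever $d\le e^{\sqrt\kappa}$.

The two terms of $\Phi$ have different causes. The first comes from the inversion bias of $\tilde H^{-1}$, which has been studied in the Löwner order in [3, 9]. A bias that is small in that order can reverse the slope of the gradient norm. The second comes from truncation. MINRES can amplify a tiny spectral component created by sampling, and stop just when this component dominates the residual. The logarithmic factors in (2) measure how fast this amplification can occur.

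Notation and assumptions complete this section. Section 2 bounds the effect of sampling on a truncated MINRES solve. Section 3 gives the convergence theorem, the lower bounds and a comparison with earlier results. Section 4 concludes.

### 1.1 Notation

Norms are Euclidean or spectral, and logarithms are natural unless marked otherwise. We write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $H_i=\nabla^2 f_i(x)$. The subscript $k$ refers to the outer iterate $x_k$, and the superscript $(t)$ to an inner iteration. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Arithmetic is exact.

### 1.2 Assumptions on the Objective Function and the Samples

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is twice continuously differentiable. There are constants $0<\gamma\le L_g\le L_{\max}$ such that, for all $x$ and $i$,

$$0\preceq H_i(x)\preceq L_{\max}I,\qquad \gamma I\preceq H(x)\preceq L_gI.$$

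We set $\kappa=L_g/\gamma$ and $\kappa_{\max}=L_{\max}/\gamma$.

**Assumption 2 (Sampling).** At each iteration, $\tilde H=\frac1s\sum_{j=1}^sH_{i_j}$, where the indices are uniform on $\{1,\dots,n\}$ and independent of each other and of the past. We write $E=\tilde H-H$.

These two assumptions hold throughout. The next one, from [8, 10], is needed only for the global rate.

**Assumption 3 (Moral-smoothness).** Whenever $\|g(x)\|\le\|g(x_0)\|$, we have $\|H(y)g(y)-H(x)g(x)\|\le L(x_0)\|y-x\|$ for all $y$.

We put $\kappa_0^2=L(x_0)/\gamma^2$. Taking $x$ to be the minimizer shows that $\kappa_0\ge1$.

## 2 Sub-sampled Hessian and Truncated MINRES

Fix a point with $g\ne0$, and suppose $\tilde H\succ0$. The MINRES iterate $p^{(t)}$ minimizes the norm of $r^{(t)}=g+\tilde Hp^{(t)}$ over the Krylov subspace $\mathcal K_t(\tilde H,g)$. Since $r^{(t)}\perp\tilde Hp^{(t)}$,

$$\langle p^{(t)},\tilde Hg\rangle=-\|\tilde Hp^{(t)}\|^2=\|r^{(t)}\|^2-\|g\|^2.\tag{3}$$

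The inexactness test of [8], namely $\langle p^{(t)},\tilde Hg\rangle\le-(1-\theta)\|g\|^2$, is therefore equivalent to

$$\|r^{(t)}\|^2\le\theta\|g\|^2.\tag{4}$$

We denote by $p$ the first iterate satisfying (4), and by $r$ its residual. For $\theta=0$, this gives $p=-\tilde H^{-1}g$.

The slope of $\frac12\|\nabla f\|^2$ along $p$ is $\langle p,Hg\rangle$, which differs from (3) by $\langle g,Ep\rangle$. This section bounds that difference. By scaling, we take $\gamma=1$ and $\|g\|=1$ in the lemmas and proofs.

To treat $|\langle g,Ep\rangle|$ and $\|Ep\|$ together, we allow either of the choices

$$Y=g^\top,\quad\sigma^2=\frac{\kappa_{\max}}s\qquad\text{or}\qquad Y=I,\quad\sigma^2=\frac{\kappa_{\max}\log2d}s.$$

Let $\mathcal Z=\{0\}\cup\{\zeta\in\mathbb C:\operatorname{Re}\zeta=1/4\}$. Note that

$$|\lambda-\zeta|\ge\lambda/2\qquad(\lambda\ge1/2,\ \zeta\in\mathcal Z).\tag{5}$$

Define

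$$V=\|YE\|,\qquad W=\|YEH^{-1/2}\|,\qquad X(\zeta)=\|E(H-\zeta I)^{-1}g\|.$$

We use two standard inequalities for independent $d\times d$ random matrices with $\|Z_j\|\le U$ [13, Theorems 5.1.1 and 6.1.1].

- *Matrix Chernoff.* If $Z_j\succeq0$ and $\sum\mathbb EZ_j=I$, then $\Pr(\sum Z_j\not\succeq I/2)\le de^{-1/(8U)}$.
- *Matrix Bernstein.* If $\mathbb EZ_j=0$, then $\mathbb E\|\sum Z_j\|\le\sqrt{2v\log2d}+\frac13U\log2d$, where $v=\max\{\|\sum\mathbb EZ_jZ_j^\top\|,\|\sum\mathbb EZ_j^\top Z_j\|\}$.

**Lemma 1 (Sampling errors).** *If $s\ge32\kappa_{\max}\log2d$, then $\Pr(\tilde H\succeq H/2)\ge15/16$, and*

$$\mathbb EV\lesssim\sigma\sqrt\kappa,\qquad\mathbb EW\lesssim\sigma\sqrt m,\qquad\sup_{\zeta\in\mathcal Z}\mathbb EX(\zeta)\lesssim\sigma.$$

*Proof.* The first claim is the Chernoff bound for $Z_j=H^{-1/2}H_{i_j}H^{-1/2}/s$. For a uniform index $i$,

$$\mathbb EH_i^2\preceq\kappa_{\max}H,\qquad\mathbb E[H_iH^{-1}H_i]\preceq\kappa_{\max}mI.\tag{6}$$

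The first inequality follows from $H_i^2\preceq\kappa_{\max}H_i$. Together with $H^{-1}\preceq I$, it gives the second with $\kappa$ in place of $m$. The second also holds with $d$ in place of $m$, because $H_iH^{-1}H_i\preceq\kappa_{\max}\operatorname{tr}(H^{-1}H_i)I$.

Replacing $H_i$ by $H_i-H$ only decreases the left sides of (6). For $y=(H-\zeta I)^{-1}g$, independence and (5) now give

$$\mathbb EX(\zeta)^2\le\frac{\kappa_{\max}}s\,y^*Hy\le\frac{4\kappa_{\max}}s.$$

If $Y=g^\top$, the same computation gives $\mathbb EV^2\le\sigma^2\kappa$ and $\mathbb EW^2\le\sigma^2m$. If $Y=I$, apply the Bernstein bound with $U=\kappa_{\max}/s$. By (6), we have $v\le\kappa_{\max}\kappa/s$ for $E$ and $v\le\kappa_{\max}m/s$ for $EH^{-1/2}$. Also, $U\log2d=\sigma^2\le\sigma$. ∎

The quantity $W$ may be large. In a resolvent, however, it appears only multiplied by the small quantity $X$.

**Lemma 2 (Resolvent bound).** *If $\tilde H\succeq H/2$, then $\|YE\tilde H^{-1/2}\|\le\sqrt2W$ and*

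$$\|YE(\tilde H-\zeta I)^{-1}g\|\le(1+4W)X(\zeta)\qquad(\zeta\in\mathcal Z).$$

*Proof.* The first claim follows from $\|H^{1/2}\tilde H^{-1/2}\|\le\sqrt2$. By (5), $\|\tilde H^{1/2}(\tilde H-\zeta I)^{-1}\|\le2\sqrt2$, so $\|YE(\tilde H-\zeta I)^{-1}\|\le4W$. Now use

$$(\tilde H-\zeta I)^{-1}=(H-\zeta I)^{-1}-(\tilde H-\zeta I)^{-1}E(H-\zeta I)^{-1}.\qquad∎$$

Lemma 2 with $\zeta=0$ handles exact updates. For inexact updates, we must also control the residual polynomial, which depends on the sample.

Let $\mu$ be the spectral measure of $\tilde H$ at $g$, so that $\|Q\|_\mu^2:=\int Q^2\,d\mu=\|Q(\tilde H)g\|^2$ for real polynomials $Q$. Then $r^{(j)}=P_j(\tilde H)g$, where $P_j$ minimizes $\|Q\|_\mu$ subject to $\deg Q\le j$ and $Q(0)=1$. Up to and including the step at which the residual vanishes, $P_j$ is the orthogonal polynomial of degree $j$ for $\lambda\,d\mu(\lambda)$. Its zeros lie in the convex hull of the support of $\mu$, and the zeros of consecutive polynomials interlace; see [5, Chapter 2].

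The next lemma involves neither the degree nor the largest eigenvalue. Its proof adapts the principle behind Krein's theorem on entire functions [6]: a partial fraction expansion of $1/P$ with small coefficients limits the growth of $P$.

**Lemma 3 (Growth of the residual polynomial).** *Let $\mu$ be a finitely supported probability measure on $[a,\infty)$, with $a>0$. Let $0<\theta\le1/2$, and let $t$ be the first index with $\|P_t\|_\mu^2\le\theta$. Then*

$$|P_t(z)|\le\theta^{-8\sqrt{|z|/a}}\qquad(z\in\mathbb C).$$

*Proof.* Put $P=P_{t-1}$ and $\varrho=\|P\|_\mu>\sqrt\theta$. On $\Omega=\mathbb C\setminus[a,\infty)$, define

$$S_\varphi(z)=\int\frac{\lambda\varphi(\lambda)}{\lambda-z}\,d\mu(\lambda).$$

Orthogonality of $P$ to the polynomial $(P(\lambda)-P(z))/(\lambda-z)$ gives

$$P(z)S_P(z)=S_{P^2}(z).\tag{7}$$

Suppose $\varphi\ge0$ is not $\mu$-almost everywhere zero. Then $S_\varphi$ is positive on $(-\infty,a)$, and its imaginary part has the sign of $\operatorname{Im}z$. Hence it has no zeros in $\Omega$, and its principal square root is analytic there. In particular, (7) shows that $S_P$ has no zeros in $\Omega$.

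Write $P=P_+-P_-$ for the positive and negative parts, and let $G=\sqrt{S_{P_+}}+\sqrt{S_{P_-}}$. At each point of $\Omega$, the two summands lie in a common closed quadrant, and at least one is nonzero. Therefore $G\ne0$ and

$$|S_P|=\big|\sqrt{S_{P_+}}-\sqrt{S_{P_-}}\big|\,|G|\le|G|^2.$$

Thus $h=\log|G^2/S_P|$ is harmonic and nonnegative on $\Omega$. Since $S_P(0)=\varrho^2$ by (7),

$$e^{h(0)}\le\frac{2\int|P|\,d\mu}{\varrho^2}\le\frac2\varrho.$$

The map $z\mapsto\sqrt{1-z/a}$ takes $\Omega$ conformally onto the right half-plane. It sends $0$ to $1$, and for $x\ge0$ it sends $-x$ to $w=\sqrt{1+x/a}$. Harnack's inequality therefore gives $h(-x)\le w\,h(0)$. Also, $w^{-2}S_\varphi(0)\le S_\varphi(-x)\le S_\varphi(0)$ for $\varphi\ge0$. By (7),

$$P(-x)=e^{h(-x)}\frac{S_{P^2}(-x)}{G(-x)^2}\le w^2e^{(w-1)h(0)}\le w^2(2/\sqrt\theta)^{w-1}.$$

Now take $x=|z|$. The zeros of $P_t$ are at least $a$ and interlace those of $P$, so

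$$|P_t(z)|\le P_t(-x)\le w^2P(-x)\le(2e^4/\sqrt\theta)^{w-1}.$$

Finally, $2e^4/\sqrt\theta\le\theta^{-8}$ and $w-1\le\sqrt{x/a}$. ∎

**Theorem 1 (Sampling error along the MINRES direction).** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, fix a point with $g\ne0$, and let $\theta\in[0,1/2]$ and $\varepsilon\in(0,1]$.*

*(a) If $s\ge C\kappa_{\max}(\varepsilon^{-2}\Phi+\log2d)$, then with probability at least $3/4$, we have $\tilde H\succeq H/2$ and $|\langle g,Ep\rangle|\le\varepsilon\|g\|^2$.*

*(b) If $s\ge C\varepsilon^{-2}\kappa_{\max}\Phi\log2d$, then with probability at least $3/4$, we have $\tilde H\succeq H/2$ and $\|Ep\|\le\varepsilon\|g\|$.*

*Proof.* Take $Y=g^\top$ for (a) and $Y=I$ for (b). In both cases $\sigma\le\varepsilon_0/\sqrt\Phi$, where $\varepsilon_0=\varepsilon/\sqrt C\le1$. It suffices to show that $\|YEp\|\lesssim\varepsilon_0$, with a constant independent of $C$. Define

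$$\bar X=\int_{\mathbb R}\frac{e^{-\sqrt{|\zeta|}}}{|\zeta|}X(\zeta)\,dy,\qquad\zeta=\tfrac14+iy.$$

By Lemma 1 and Markov's inequality, with probability at least $3/4$,

$$\tilde H\succeq H/2,\qquad V\lesssim\sigma\sqrt\kappa,\qquad W\lesssim\sigma\sqrt m,\qquad X(0)+\bar X\lesssim\sigma.$$

We work on this event. Let $\ell_0\ge4$ be a sufficiently large absolute constant.

*Case 1: $\ell\le\ell_0$.* Since $p=-\tilde H^{-1}g+\tilde H^{-1}r$, Lemma 2 gives

$$\|YEp\|\le(1+4W)X(0)+2W\sqrt\theta\lesssim\sigma+\sigma^2\sqrt m+\sigma\sqrt{\theta m}.$$

This is $\lesssim\varepsilon_0$, because $\Phi\ge\sqrt m+\theta m/\ell_0^4$.

*Case 2: $\ell>\ell_0$.* Now $\theta=m^{-1/\ell}\ge m^{-1/4}$ and $m\ge2^\ell>2^{\ell_0}$. For $\ell_0$ large enough,

$$\Phi\ge\frac{m^{3/4}}{(\log_2m)^4}\ge m^{2/3},\qquad\text{and hence}\qquad\sigma+\sigma^2\sqrt m\le2\varepsilon_0m^{-1/6}.\tag{8}$$

We split the residual with an analytic cutoff. Set

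$$b=12\log(1/\theta),\qquad N=\big\lfloor\tfrac1{12}\log_2m\big\rfloor,\qquad\phi(z)=e^{-4b\sqrt z}\sum_{j=0}^N\frac{(4b\sqrt z)^j}{j!}.$$

Then $4^N\le m^{1/6}$ and $b/N\lesssim1/\ell$. Let $t$ be the stopping index and put $\chi(z)=P_t(z)\phi(z)/z$. We have

$$p=-\tilde H^{-1}g+\chi(\tilde H)g+\tilde H^{-1}\big(I-\phi(\tilde H)\big)r.\tag{9}$$

Lemma 3 with $a=1/2$ gives $|P_t(z)|\le e^{b\sqrt{|z|}}$. The sum in the definition of $\phi$ has modulus at most $4^Ne^{b\sqrt{|z|}}$. For $\operatorname{Re}z>0$ we have $\operatorname{Re}\sqrt z\ge\sqrt{|z|/2}$, so

$$|z\chi(z)|\le4^Ne^{(2-2\sqrt2)b\sqrt{|z|}}\le4^Ne^{-\sqrt{|z|}}.$$

This decay justifies Cauchy's formula

$$\chi(\tilde H)=\frac1{2\pi}\int_{\mathbb R}\chi(\zeta)(\tilde H-\zeta I)^{-1}dy,\qquad\zeta=\tfrac14+iy.$$

By Lemma 2 and (8), the first two terms of (9) contribute at most

$$(1+4W)\big(X(0)+4^N\bar X\big)\lesssim m^{1/6}(\sigma+\sigma^2\sqrt m)\lesssim\varepsilon_0$$

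to $\|YEp\|$.

For $\lambda>0$, we have $1-\phi(\lambda)=\Pr(Z>N)$, where $Z$ is Poisson with mean $4b\sqrt\lambda$. Markov's inequality for $Z$ and for $Z(Z-1)$ gives

$$0\le1-\phi(\lambda)\le\min\Big\{\frac{4b\sqrt\lambda}N,\frac{16b^2\lambda}{N^2}\Big\}.$$

The last term of (9) therefore contributes at most

$$\sqrt\theta\min\Big\{\frac{4\sqrt2\,bW}N,\frac{16b^2V}{N^2}\Big\}\lesssim\sigma\sqrt\theta\min\Big\{\frac{\sqrt m}\ell,\frac{\sqrt\kappa}{\ell^2}\Big\}\le\sigma\sqrt\Phi\le\varepsilon_0.\qquad∎$$

## 3 Newton-MR with Hessian Sub-sampling

We now turn Theorem 1 into a convergence guarantee, and then show that the term $\kappa_{\max}\Phi$ cannot be reduced.

### 3.1 Review of the Algorithm

The following is Algorithm 1 of [8], with the sampling, inner stopping and back-tracking rules made explicit. That paper uses MINRES-QLP, whose iterates coincide with those of MINRES when $\tilde H\succ0$.

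**Algorithm 1.** Given $x_0$, $\theta\in[0,1/2]$ and $\rho\in(0,1)$, repeat for $k=0,1,\dots$:

1. Draw $\tilde H_k$ as in Assumption 2.
2. If $\tilde H_k\succ0$, let $p_k$ be the first MINRES iterate satisfying (4). Otherwise, take any $p_k$ with $\langle p_k,\tilde H_kg_k\rangle\le0$, such as a MINRES-QLP iterate.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}\cup\{0\}$ satisfying
$$\|g(x_k+\alpha p_k)\|^2\le\|g_k\|^2+2\rho\alpha\langle p_k,\tilde H_kg_k\rangle.\tag{10}$$
4. Set $x_{k+1}=x_k+\alpha_kp_k$.

### 3.2 Convergence Analysis

The gradient norm never increases in Algorithm 1, so a constant probability of success per iteration is enough.

**Theorem 2 (Convergence above the threshold).** *Let Assumptions 1 and 2 hold, and let $\theta\in[0,1/2]$.*

*(a) Suppose Assumption 3 holds and $s$ is as in Theorem 1(a) with $\varepsilon=(1-\rho)/4$. Then*

$$\mathbb E\|g_k\|^2\le\Big(1-\frac{\rho(1-\rho)}{32\kappa_0^2}\Big)^k\|g_0\|^2.$$

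*(b) Suppose $H$ is $L_H$-Lipschitz and $s$ is as in Theorem 1(b). Then, given $x_k$, with probability at least $3/4$,*

$$\|g(x_k+p_k)\|\le(\sqrt\theta+\varepsilon)\|g_k\|+\frac{2L_H}{\gamma^2}\|g_k\|^2.$$

*Proof.* Condition on $x_k$ and drop the index. On the event of Theorem 1, (3) and (4) give $\|p\|\le2\|g\|/\gamma$ and $\langle p,\tilde Hg\rangle\le-\|g\|^2/2$.

(a) Integrating Assumption 3 along the step gives

$$\|g(x+\alpha p)\|^2\le\|g\|^2+2\alpha\langle p,Hg\rangle+4\alpha^2\kappa_0^2\|g\|^2.$$

Moreover,

$$\langle p,Hg\rangle-\rho\langle p,\tilde Hg\rangle=(1-\rho)\langle p,\tilde Hg\rangle-\langle g,Ep\rangle\le-\tfrac14(1-\rho)\|g\|^2.$$

Thus (10) holds for all $\alpha\le(1-\rho)/(8\kappa_0^2)$. It follows that $\alpha_k\ge(1-\rho)/(16\kappa_0^2)$ and $\|g_{k+1}\|^2\le(1-\rho\alpha_k)\|g\|^2$. Off the event, $\|g_{k+1}\|\le\|g\|$. Taking expectations proves (a).

(b) Taylor's theorem gives $\|g(x+p)\|\le\|r-Ep\|+L_H\|p\|^2/2$, and the claim follows. ∎

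### 3.3 Lower Bounds

**Theorem 3 (Failure below the threshold).** *There are absolute constants $c,m_0>0$ with the following property. Let $\kappa\le\kappa_{\max}$ and $d$ satisfy $m\ge m_0$. Let $\theta\in[0,1/2]$, and let $s$ be an integer with $1\le s\le c\,\kappa_{\max}\Phi$. Put*

$$\delta=\begin{cases}\exp(-m^{1/3}),&s\ge m,\\ 33/m,&s<m.\end{cases}$$

*There is a problem*

$$f_i(x)=\tfrac12\langle a_i,x\rangle^2+\tfrac12\langle x,Rx\rangle,\qquad R\succeq I,$$

*satisfying Assumption 1 with $(\gamma,L_g,L_{\max})=(1,\kappa,\kappa_{\max})$, and a point $x_0\ne0$ at which, with probability at least $1-\delta$,*

$$\Big(1-\frac2{\log m}\Big)H\preceq\tilde H\preceq\Big(1+\frac2{\log m}\Big)H\tag{11}$$

*and*

$$\langle p,Hg\rangle\ge\|g\|^2.\tag{12}$$

*Consequently, Algorithm 1 satisfies $\Pr(x_0=x_1=\dots=x_T)\ge(1-\delta)^T$ for every $T$. The same holds for any step-size rule with $\alpha_k\ge0$ and $\|g_{k+1}\|\le\|g_k\|$.*

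The consequence is immediate: (12) gives $\|g+\alpha Hp\|^2\ge(1+2\alpha)\|g\|^2$, which forces $\alpha=0$. We prove (11) and (12) with two instances of one construction. Throughout, $m$ exceeds a sufficiently large absolute constant, and $o(1)$ refers to $m\to\infty$, uniformly in the other parameters.

Let $M=\lfloor m/2\rfloor\ge m/4$. The construction takes a symmetric matrix $A$ of order $d_0\le m/2$, a vector $v\in\mathbb R^{d_0}$ and positive numbers $\Lambda,\lambda,\beta$, subject to

$$\begin{gathered}\frac m8\le\Lambda\le\frac{\min\{\kappa,\lambda m\}}8,\qquad2\le\lambda\le\Lambda,\qquad\beta^2\le m^{-2/5},\qquad s\le\frac{\kappa_{\max}}{12\beta^2},\\ \|v\|^2\le2\Lambda,\qquad I+vv^\top\preceq A\preceq4\Lambda I.\end{gathered}\tag{13}$$

We work in $\mathbb R^{d_0}\times\mathbb R^M$. On any remaining coordinates, $R$ is the identity and $a_i$ and $x_0$ vanish, so these coordinates play no role.

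Set $u=\min\{s,\lfloor\Lambda/\beta^2\rfloor\}$ and $n=2Ms$. For each $j\le M$ and each sign, let $u$ of the vectors $a_i$ equal

$$\sqrt{s/u}\,\big(v,\ \pm\beta\sqrt u\,e_j\big).$$

Let the other $a_i$ be zero, and take

$$R=\operatorname{diag}\big(A-vv^\top,\ (\lambda-\beta^2u/M)I\big),\qquad\text{so that}\qquad H=\operatorname{diag}(A,\lambda I).$$

Since $\beta^2u/M\le\Lambda/M\le\lambda/2$, we have $I\preceq R\preceq H\preceq\kappa I/2$. Also, $\|a_i\|^2\le3\Lambda s/u$. This is at most $\kappa/2$ if $u=s$, and at most $6\beta^2s\le\kappa_{\max}/2$ otherwise. Hence Assumption 1 holds. Any gradient $g$ can be prescribed by choosing $x_0=H^{-1}g$.

Let $N_j$ count the sampled nonzero vectors with index $j$, let $S_j$ be the sum of their signs, and put $N=\sum_jN_j$. Then

$$\tilde H=\begin{pmatrix}A+\eta vv^\top&v\xi^\top\\ \xi v^\top&D\end{pmatrix},\qquad\eta=\frac Nu-1,\qquad\xi_j=\frac{\beta S_j}{\sqrt u},\tag{14}$$

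where $D$ is diagonal with $D_{jj}=\lambda+\beta^2(N_j-u/M)$.

**Lemma 4 (The typical sample).** *Under (13), with probability at least $1-\delta$,*

$$|\eta|\le m^{-1/2},\qquad\|D-\lambda I\|\le\frac\lambda{\log m},\qquad\frac\beta2\le\|\xi\|\le2\beta.\tag{15}$$

*These inequalities imply (11).*

*Proof.* A binomial variable $Z$ with mean at most $\nu$ satisfies $\Pr(|Z-\mathbb EZ|>\tau\nu)\le2e^{-\tau^2\nu/3}$ for $0<\tau\le1$.

If $u=s$, then $\eta=0$. Otherwise $u\ge m^{7/5}/16$, and we apply this bound to $N$ with $\nu=u$ and $\tau=m^{-1/2}$. We also apply it to each $N_j$, with $\nu=\lambda/\beta^2\ge m^{2/5}$ and $\tau=1/\log m$. The first two inequalities of (15) thus fail with probability at most

$$2e^{-m^{2/5}/48}+me^{-m^{2/5}/(3\log^2m)}=o(e^{-m^{1/3}}).$$

When they hold, $u/2\le N\le2u$. For the third inequality, it then suffices that $|\sum_jS_j^2-N|\le N/2$.

If $s<m$, then $N=u=s$, and $\sum_jS_j^2$ has mean $s$ and variance $2s(s-1)/M$. Chebyshev's inequality bounds the failure probability by $8/M\le32/m$.

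If $s\ge m$, then $u\ge m$. The bound $\Pr(Z\ge x)\le(e\,\mathbb EZ/x)^x$ shows that $N_*:=\max_jN_j\le u/\sqrt m$, except with probability $me^{-\sqrt m}$. Given the counts, $\sum_jS_j^2=\epsilon^\top Q\epsilon$ for a vector $\epsilon$ of independent uniform signs, where $\operatorname{tr}Q=N$, $\|Q\|=N_*$ and $\|Q\|_F^2\le NN_*$. The Hanson–Wright inequality [12] states that, for an absolute constant $c'>0$,

$$\Pr\big(|\epsilon^\top Q\epsilon-\operatorname{tr}Q|>x\big)\le2\exp\big(-c'\min\{x^2/\|Q\|_F^2,\ x/\|Q\|\}\big).$$

With $x=N/2$ and $N/N_*\ge\sqrt m/2$, this is at most $2e^{-c'\sqrt m/8}$. Adding the failure probabilities proves (15).

Finally, $v^\top A^{-1}v\le1$, so (14) and (15) give

$$\|H^{-1/2}EH^{-1/2}\|\le|\eta|+\|\xi\|+\frac1{\log m}\le\frac2{\log m}.\qquad∎$$

It remains to choose parameters satisfying (13) for which (15) implies (12). This part of the argument is deterministic.

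#### 3.3.1 Exact and Nearly Exact Updates

*Proof of Theorem 3 for $\theta\le m^{-1/2}$.* Let $B=10^7$, and take

$$\Lambda=\frac m8,\qquad\lambda=2,\qquad\beta^2=\frac B{\sqrt m},\qquad A=\operatorname{diag}(3\Lambda,3),\qquad v=(\sqrt\Lambda,1).$$

Here $\Phi\le2\sqrt m$ and $vv^\top\preceq2\operatorname{diag}(\Lambda,1)$, so (13) holds if $c\le1/(24B)$. Choose $g=(\bar g,0)$ with $\bar g=(1,-1)/\sqrt2$. Then

$$v^\top A^{-1}v=\tfrac23,\qquad\tfrac12\sqrt\Lambda\le\langle\bar g,v\rangle\le\sqrt\Lambda,\qquad\langle\bar g,A^{-1}v\rangle\le-\tfrac15,\qquad\|A^{-1}v\|\le1.$$

Assume (15), and put $\varsigma=\xi^\top D^{-1}\xi-\eta$. Since $I\preceq D\preceq3I$ and $|\eta|\le\beta^2/B$,

$$\beta^2/24\le\varsigma\le5\beta^2\le1/2.$$

Block elimination in (14) gives

$$y:=\tilde H^{-1}Hg=\big(\bar g+\varsigma\psi A^{-1}v,\ -\psi D^{-1}\xi\big),\qquad\psi=\frac{\langle\bar g,v\rangle}{1-2\varsigma/3}\in\big[\tfrac12\sqrt\Lambda,\,2\sqrt\Lambda\big].$$

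Consequently,

$$\varsigma\psi\ge\frac B{136},\qquad-\langle y,g\rangle\ge\frac{\varsigma\psi}5-1,\qquad\|y\|\le1+\varsigma\psi+\sqrt{2B}\,m^{1/4}.$$

Since $\tilde Hp=r-g$ and $\|r\|\le m^{-1/4}$,

$$\langle p,Hg\rangle=\langle y,r-g\rangle\ge\frac{\varsigma\psi}{10}-2-\sqrt{2B}\ge\frac B{1360}-2-\sqrt{2B}\ge1.\qquad∎$$

**Remark 1.** The noise $\xi$ has mean zero, but the Schur complement term $\xi^\top D^{-1}\xi$ has a fixed sign. This is the inversion bias. The resulting step is good for $f$: by (11), the exact unit step multiplies $f-f^\star$ by at most $4/(\log m-2)^2$. The line-search (10) nevertheless rejects every positive multiple of it.

#### 3.3.2 Inexact Updates

For larger $\theta$, we add a noiseless diagonal block that delays MINRES for about $\log m$ iterations. During this time, the residual polynomial grows by a power of $m$ near $\lambda$, where sampling has placed a small part of the gradient. The nodes and weights of the block follow the classical worst-case construction of Greenbaum [4].

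*Proof of Theorem 3 for $m^{-1/2}<\theta\le1/2$.* Now $\theta=m^{-1/\ell}$ and $2<\ell\le\log_2m$. Put $\Lambda=\min\{\kappa,\ell^2m\}/8$. Considering $\ell\le4$ and $\ell>4$ separately shows that $\theta m/\ell^4\ge\sqrt m/256$. Hence

$$\sqrt m\le\Phi=\sqrt m+8\theta\Lambda/\ell^4\lesssim\theta\Lambda/\ell^4.\tag{16}$$

*Step 1: the diagonal block.* Choose an odd integer $q\in[\frac1{20}\log m,\frac1{10}\log m]$, and let $K=4\ell^2$. For $0\le j\le q$, define

$$z_j=1+(K-1)\sin^2\frac{j\pi}{2q},\qquad c_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j},\qquad\omega(z)=\prod_{j=0}^q\Big(1-\frac z{z_j}\Big).$$

The $c_j$ are the values at $0$ of the Lagrange basis polynomials, and $c_j$ has sign $(-1)^j$. The Chebyshev polynomial $T_q\big((K+1-2z)/(K-1)\big)$ equals $(-1)^j$ at $z_j$. Interpolating it gives

$$\Gamma:=\sum_{j=0}^q|c_j|=T_q\Big(\frac{K+1}{K-1}\Big)\le\Big(\frac{\sqrt K+1}{\sqrt K-1}\Big)^q\le e^{2q/\ell}\le\theta^{-1/5}.\tag{17}$$

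*Step 2: the parameters.* Since $q+1$ is even, $\omega$ is positive and increasing on $(K,\infty)$. From $z_0=1$ and $z_j\ge K(j/q)^2$,

$$\omega(4K)\le4K\cdot4^q(q^q/q!)^2\le4K(4e^2)^q\le4Km^{0.34}.$$

On the other hand, $\theta\Lambda\ge\sqrt m/8$. We can therefore define $\lambda\ge4K$ and $\beta>0$ by

$$\lambda\,\omega(\lambda)=10^{-6}\theta\Lambda,\qquad\beta^2=\frac{\theta\Lambda}{64\,\omega(\lambda)^2}.\tag{18}$$

As $(\lambda/K-1)^{q+1}\le\omega(\lambda)\le m^2$, we have $\lambda\le(1+e^{40})K\lesssim\ell^2$. Thus $\lambda=o(\Lambda)$, and (16) and (18) give

$$\beta^2=\frac{10^{12}\lambda^2}{64\,\theta\Lambda}\lesssim\frac1\Phi\le m^{-1/2}.$$

Take $A=\operatorname{diag}(z_0,\dots,z_q,2\Lambda)$ and $v=(0,\dots,0,\sqrt\Lambda)$. All of (13) then holds, provided $c$ is a small enough absolute constant. Choose the unit gradient

$$g=\big(\sqrt{w_0},\dots,\sqrt{w_q},\tfrac12,0,\dots,0\big),\qquad w_j=\frac{3|c_j|}{4\Gamma}.$$

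*Step 3: the spectral measure.* Assume (15). Then $\tilde H$ is the direct sum of $\operatorname{diag}(z_0,\dots,z_q)$ and

$$F=\begin{pmatrix}(2+\eta)\Lambda&\sqrt\Lambda\,\xi^\top\\ \sqrt\Lambda\,\xi&D\end{pmatrix}.$$

By (11), the largest eigenvalue of $F$ is $z_{q+1}=(2+o(1))\Lambda$, and all its other eigenvalues lie in

$$J=\big[\lambda(1-2/\log m),\ \lambda(1+2/\log m)\big].$$

An eigenvector for $z_{q+1}$ is $(1,y)$, where $y=\sqrt\Lambda(z_{q+1}I-D)^{-1}\xi$. The diagonal entries of $z_{q+1}I-D$ lie in $[\Lambda,3\Lambda]$, so $\beta^2/(36\Lambda)\le\|y\|^2\le4\beta^2/\Lambda$.

The spectral measure $\mu$ therefore consists of atoms of mass $w_j$ at $z_j$, for $0\le j\le q+1$, and a part on $J$, with

$$\frac{\beta^2}{160\Lambda}\le\mu(J)=\frac{\|y\|^2}{4(1+\|y\|^2)}\le\frac{\beta^2}\Lambda,\qquad w_{q+1}=\frac14-\mu(J)\ge\frac15.\tag{19}$$

Put $\hat\omega(z)=\omega(z)(1-z/z_{q+1})$. For $z\in J$, each of the $q+1\le\frac19\log m$ factors of $\omega(z)/\omega(\lambda)$ is within $3/\log m$ of $1$. Their product lies in $[2/3,e^{1/3}]$, and so

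$$\tfrac12\omega(\lambda)\le\hat\omega(z)\le2\omega(\lambda)\qquad(z\in J).\tag{20}$$

*Step 4: MINRES stops at iteration $q+2$.* Let $\hat c_j$ be the values at $0$ of the Lagrange basis for the nodes $z_0,\dots,z_{q+1}$. For $j\le q$, we have $\hat c_j=c_jz_{q+1}/(z_{q+1}-z_j)=(1+o(1))c_j$. Also, $\hat c_{q+1}=1/\omega(z_{q+1})=o(1)$. By (17) and $\theta\le1/2$,

$$\Sigma:=\sum_{j=0}^{q+1}\frac{\hat c_j^2}{w_j}=\big(\tfrac43+o(1)\big)\Gamma^2+o(1)\le1.4\,\theta^{-2/5}<\frac1\theta.\tag{21}$$

If $\deg Q\le q+1$ and $Q(0)=1$, the Cauchy–Schwarz inequality gives

$$1=\sum_j\hat c_jQ(z_j)\le\sqrt\Sigma\,\|Q\|_\mu.$$

Thus (4) fails at every $t\le q+1$. At $t=q+2$, the polynomial $\hat\omega$ is admissible and vanishes at all the nodes. By (18)–(20), the residual polynomial $P=P_{q+2}$ satisfies

$$\|P\|_\mu^2\le\|\hat\omega\|_\mu^2\le\frac{4\omega(\lambda)^2\beta^2}\Lambda=\frac\theta{16}.\tag{22}$$

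Hence $p=p^{(q+2)}=\tilde H^{-1}(P(\tilde H)-I)g$.

*Step 5: the direction is one of ascent.* The partial fraction expansion of $P(z)/(z\hat\omega(z))$ gives

$$\frac{P(z)}{\hat\omega(z)}=1-\sum_{j=0}^{q+1}\hat c_jP(z_j)\frac z{z-z_j}.$$

For $z\in J$, we have $|z/(z-z_j)|\le2$ for all $j$. By (21) and (22), the sum has modulus at most $2\sqrt\Sigma\,\|P\|_\mu\le1/2$. Using (20) and $\omega(\lambda)\ge3^{q+1}\ge8$, we obtain

$$P(z)-1\ge\tfrac14\omega(\lambda)-1\ge\tfrac18\omega(\lambda)\qquad(z\in J).$$

Since $H=\operatorname{diag}(A,\lambda I)$,

$$\langle p,Hg\rangle=\sum_{j=0}^qw_j\big(P(z_j)-1\big)+\frac{2\Lambda}{z_{q+1}}w_{q+1}\big(P(z_{q+1})-1\big)+2\Lambda\int_J\frac{P(z)-1}z\,d\mu(z).$$

The first two terms together are at least $-2\|P-1\|_\mu=-2\|\tilde Hp\|\ge-2$. By (18) and (19), the last term is at least

$$2\Lambda\cdot\frac{\beta^2}{160\Lambda}\cdot\frac{\omega(\lambda)}{16\lambda}=\frac{\theta\Lambda}{81920\,\lambda\,\omega(\lambda)}=\frac{10^6}{81920}>12.$$

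This proves (12) and completes the proof of Theorem 3. ∎

**Remark 2.** The direction $p$ is homogeneous in $g$, so $x_0$ may be taken arbitrarily close to the minimizer. Both $H$ and $\tilde H$ are always nonsingular, so the perturbations are inherently stable in the sense of [8, Definition 1]. There is no conflict with the theorems of [8]: they require $\|E\|<\gamma$, which (3), (11) and (12) exclude here.

### 3.4 Comparison with Earlier Sample Sizes

If $d\le e^{\sqrt\kappa}$, then $\log2d\lesssim\sqrt m\le\Phi$. For large $m$ and fixed $\rho$, Theorems 2(a) and 3 then identify the worst-case sample size as $\Theta(\kappa_{\max}\Phi)$. Table 1 lists the main cases.

| Inner tolerance | Bound of [8] | Sharp order, $\kappa\le d\le e^{\sqrt\kappa}$ | Sharp order, $d\le\kappa/\log^2\kappa$ |
|---|---|---|---|
| $0\le\theta\le m^{-1/2}$ | $\tilde O(\kappa_{\max}^2)$ | $\kappa_{\max}\sqrt\kappa$ | $\kappa_{\max}\sqrt d$ |
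| $\theta=m^{-a}$, fixed $a\in(0,\frac12)$ | $\tilde O(\kappa_{\max}^2)$ | $\kappa_{\max}\kappa^{1-a}$ | $\kappa_{\max}d^{1-a}$ |
| fixed $\theta\in(0,\frac12]$ | $\tilde O(\kappa_{\max}^2)$ | $\kappa_{\max}\kappa/\log^4\kappa$ | $\kappa_{\max}d/\log^2d$ |

*Table 1: Hessian samples per iteration of Algorithm 1, for large $m$. Constants may depend on the fixed parameters.*

Suppose $\kappa_{\max}$ is of the same order as $\kappa$, and $\kappa\le d\le e^{\sqrt\kappa}$. For exact updates, the exponent $2$ in [8] is indeed due to the analysis, and the correct exponent is $3/2$. For a fixed tolerance, such as the value $\theta=10^{-2}$ in the experiments of [8], the exponent $2$ cannot be improved. When $d$ is polynomial in $\kappa$, both requirements are polynomially larger than the $O(\kappa_{\max}\log2d)$ samples that suffice with line-search on $f$ [11].

The results also suggest a choice of tolerance. Passing from a fixed $\theta$ to $\theta=m^{-1/2}$ multiplies the standard bound on MINRES iterations by $O(\log m)$. It divides the required sample size by $\sqrt m$, up to logarithmic factors. On the event $\tilde H\succeq H/2$, the inner solve then uses $\tilde O(\kappa_{\max}^{3/2}\sqrt m)$ component Hessian-vector products, compared with $\tilde O(\kappa_{\max}^{5/2})$ in [8, Table 1].

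## 4 Conclusions

For strongly convex sums of smooth convex functions, we determined the number of fresh uniform Hessian samples that Newton-MR with gradient-norm line-search needs in the worst case. The answer is $\Theta(\kappa_{\max}\Phi)$ for $\theta\le1/2$, large $m$ and $d\le e^{\sqrt\kappa}$. Inversion bias sets the requirement for accurate inner solves, and amplification of sampling noise by MINRES sets it for loose ones.

The lower bounds concern this algorithm and are not oracle bounds. Their instances and starting points depend on $s$ and $\theta$, and their constants are large, so they do not predict behavior on typical data. We have not determined whether the extra factor $\log2d$ in the local estimate of Theorem 2(b) is necessary.
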